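# Symmetric differences of classes of large VC-dimension d can shatter 8.34d points

Claude

*Autonomous unpublished manuscript*

**Abstract**

For classes $\mathcal A,\mathcal B$ of binary functions on $[n]=\{1,\dots,n\}$, let $\mathcal A\oplus\mathcal B$ be the class of their pairwise sums modulo 2. Sauer's lemma gives $VC(\mathcal H\oplus\mathcal H)\le 9.09\,VC(\mathcal H)$. We show that this constant cannot be lowered below $\kappa=8.3446\ldots$. As $d\to\infty$, there are classes of VC-dimension at most $d$ whose pairwise sums are all the functions on $(\kappa-o(1))d$ points. The examples are built from *counter classes*, which generalize the extremal class in Ratsaby's constrained version of Sauer's lemma. If one of the two summands is required to be a counter class, then $\kappa$ is exactly the best constant. For counter classes we also find the best constant in Ratsaby's comparison between the VC-dimensions of a class and of its difference class: it is $\kappa/2$.

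*Keywords:* Sauer's lemma; Symmetric difference; Difference class; Second moment method

## 1. Introduction

Write $2^{[n]}$ for the set of functions $h:[n]\to\{0,1\}$, and $\mathcal H|_S$ for the set of restrictions to $S$ of the members of $\mathcal H\subseteq2^{[n]}$. The dimension $VC(\mathcal H)$ is the largest size of a set $S$ that is *shattered*, meaning that $|\mathcal H|_S|=2^{|S|}$. We use the following form of a classical result [11,12,14].

**Lemma 1** (*Sauer's lemma*). *If $VC(\mathcal H)\le d$, then for every set $S$ and every $0<z<1$,*
$$|\mathcal H|_S|\le\sum_{j=0}^d\binom{|S|}{j}\le z^{-d}(1+z)^{|S|}.$$

Ratsaby [10] obtained versions of this lemma under constraints on the lengths of constant runs. His bounds are expressed through the *difference class* $\mathcal D=\{\delta_h:h\in\mathcal H\}$, where
$$\delta_h(x)=1\oplus h(x-1)\oplus h(x),\qquad h(0)=0.$$
His parameter $VC_\Delta(\mathcal H)=VC(\mathcal D)$ is linked to the ordinary dimension by the remark that
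$$VC_\Delta(\mathcal H)\le c\,VC(\mathcal H)\tag{1}$$
for a small constant $c$.

Up to complementation, $\delta_h$ is the sum of $h$ and its shift. Thus (1) is an instance of the general bound for
$$\mathcal A\oplus\mathcal B=\{a\oplus b:a\in\mathcal A,\ b\in\mathcal B\}$$
that one gets by applying Lemma 1 to each summand. We ask how far this bound, and (1), can be improved.

For two classes of dimension $d$, the textbook bound is $VC(\mathcal A\oplus\mathcal B)\le10d$ [15]; see [13] for other Boolean operations. Optimizing the count gives $9.09d$, as in the appendix of Coregliano and Malliaris [3]. Hamming balls attain only $2d$, and we know of no published example that comes close to the upper bound. Herbster, Rubenstein and Townsend [9] used the same count for the class of all comparisons $h(x)=h(x')$. They obtained the factor $4.55$ and conjectured that it could be replaced by $2$.

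The constructions in [4,6] give the right order of growth for unions of many classes, but they do not address the constant for two classes. Dvir and Moran [5] study the converse problem of bounding $|\mathcal H|$ in terms of $VC(\mathcal H\oplus\mathcal H)$. The closest quantitative evidence is a nonrigorous replica calculation [2]. It suggests that the sum of two half-spaces of $\mathbb R^d$ can fit about $8d$ *random* labels.

We show that the constant $9.09$ is within 9% of the truth. Our examples use the following classes. A *table* is a function $f:[n]\times\mathbb Z\to\{0,1\}$. Read $h$ from left to right, and predict the value $f(i,j)$ at position $i$ if $j$ mistakes have been made so far. The mistake counter is
$$m_0(h)=0,\qquad m_i(h)=m_{i-1}(h)+\mathbb I\big(h(i)\ne f(i,m_{i-1}(h))\big),$$
where $\mathbb I$ is the indicator function. The *counter class* with budget $d$ is $\{h:m_n(h)\le d\}$. We allow the positions to be read in any fixed order.

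The table $f=0$ gives a Hamming ball. The table $f(i,j)=i+j \bmod 2$ gives the class of all $h$ for which $\delta_h$ has at most $d$ ones. This is the extremal class in [10, Lemma 4]. We shall use random tables and two different reading orders.

Section 2 states the results and Section 3 proves them.

## 2. Main results

Put
$$M(x)=1+2x-x^2,\qquad \alpha(x)=\frac{2x(1-x)}{M(x)}.$$
On $(0,\sqrt2-1)$, both $\alpha(x)$ and $\ln M(x)-\alpha(x)\ln x$ are increasing. Let $\gamma$ be the point at which the latter equals $\ln2$, and set $\alpha=\alpha(\gamma)$. Then
$$M(\gamma)=2\gamma^{\alpha},\qquad 0.20740<\gamma<0.20742,\qquad 0.23966<\alpha<0.23968.\tag{2}$$
Define
$$\kappa=2/\alpha=8.3446\ldots$$

**Theorem 1.** *There are integers $n=n(d)=(\kappa-o(1))d$, as $d\to\infty$, for which the following hold.*

*(a) There are two counter classes $\mathcal A,\mathcal B\subseteq2^{[n]}$, each with its own reading order, such that $VC(\mathcal A)=VC(\mathcal B)=d$ and $\mathcal A\oplus\mathcal B=2^{[n]}$.*

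*(b) There is a class $\mathcal H\subseteq2^{[n]}$ such that $VC(\mathcal H)\le d$ and $\mathcal H\oplus\mathcal H=2^{[n]}$.*

The proof occupies Sections 3.1–3.3. Our second result is a Sauer-type lemma for sums. It shows that the constant in (a) is exact, even when one summand is arbitrary.

**Theorem 2.** *Let $\mathcal A\subseteq 2^{[n]}$ be any class with $VC(\mathcal A)\le d'$, and let $\mathcal B$ be a counter class with budget $d$. For every $S\subseteq[n]$ and all $0<z,w<1$,*
$$|(\mathcal A\oplus\mathcal B)|_S|\le z^{-d'}w^{-d}(1+z+w-zw)^{|S|}.$$
*Consequently $VC(\mathcal A\oplus\mathcal B)\le\frac\kappa2(d+d')$.*

The proof is in Section 3.4. We do not determine the best constant for two arbitrary classes. By Theorem 1 it lies between $\kappa$ and $9.09$.

The last result applies these ideas to (1).

**Proposition 1.** *Every counter class $\mathcal H$, with any reading order, satisfies*
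$$VC_\Delta(\mathcal H)\le\tfrac\kappa2\,VC(\mathcal H).$$
*As $d\to\infty$, there are counter classes with $VC(\mathcal H)=d$ and $VC_\Delta(\mathcal H)=(\frac\kappa2-o(1))d$.*

The proof is in Section 3.5. In particular, (1) fails for every $c<4.172$, and the factor $2$ conjectured in [9] is too small.

## 3. Technical work

The proof of Theorem 1 has three steps. A signed count of the representations $y=a\oplus b$ shows that a given $y$ is represented with probability that is not exponentially small. Concentration then gives almost all $y$. Finally, a product construction gives all $y$.

The idea of weighting solutions in a second moment argument is due to Achlioptas and Peres [1]. The combination of a weak second moment bound with concentration follows Frieze [7].

### 3.1. Lemmas for Theorem 1

Call integers $0\le j_0\le j_1\le\dots\le j_n$ a *schedule* for $h$ if $h(i)=f(i,j_{i-1})$ whenever $j_i=j_{i-1}$.

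**Lemma 2.** *Let $\mathcal C$ be a counter class with table $f$ and budget $d\le n$.*

*(a) If $h$ has a schedule with $j_n\le d$, then $h\in\mathcal C$.*

*(b) $\mathcal C|_S$ is contained in the counter class on $S$ with the restricted table and budget $d$.*

*(c) $VC(\mathcal C)=d$.*

**Proof.** Induction gives $m_i(h)\le j_i$. Indeed, the step is immediate unless $m_{i-1}(h)=j_{i-1}=j_i$, and in that case no mistake is made. This proves (a).

For (b), take the values of the counter just before the elements of $S$, followed by $m_n(h)$. They form a schedule for $h|_S$.

On $S=\{s_1<\dots<s_{d+1}\}$, the pattern $h(s_p)=1-f(s_p,p-1)$ causes $d+1$ mistakes for the restricted table. By (b), $S$ is not shattered. On the other hand, functions correspond bijectively to their sets of mistakes, so $|\mathcal C|=\sum_{j\le d}\binom nj$. Lemma 1 now gives (c). $\square$

**The random model.** Let $k\to\infty$ and $d=\lfloor\alpha k/2\rfloor$. We describe a table on $[k]$ by the signs $\varepsilon(i,j)=(-1)^{f(i,j)}$.

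Independently for each $i$, choose uniformly one of the two partitions of $\mathbb Z$ into consecutive pairs. Give each pair the signs $(+,-)$ or $(-,+)$, independently and uniformly. The law of the row $\varepsilon(i,\cdot)$ is invariant under translation and under change of sign. Its covariance is
$$\mathbb E\,\varepsilon(i,j)\varepsilon(i,j')=\int(1-\cos\theta)\,e^{\mathrm i(j-j')\theta}\,d\theta.\tag{3}$$
Throughout, $d\theta$ is Lebesgue measure on the circle, normalized to have mass one.

Take two independent tables $\varepsilon,\varepsilon'$ and an independent uniform permutation $\pi$ of $[k]$. Fix $y\in2^{[k]}$. For $\xi\in\{0,1\}^k$, write $\bar\xi_i=\xi_1+\dots+\xi_{i-1}$ and $|\xi|=\xi_1+\dots+\xi_k$. Define
$$Z=\sum_{|\xi|=|\eta|=d}\ \prod_{i=1}^k\Big[(-1)^{\xi_i\eta_{\pi(i)}}+(-1)^{\xi_i+\eta_{\pi(i)}+y(i)}\,\varepsilon(i,\bar\xi_i)\,\varepsilon'(\pi(i),\bar\eta_{\pi(i)})\Big].\tag{4}$$

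Let $m,m'$ be the counters of the two tables, and put
$$X=\min\big\{\max(m_k(a),m'_k(b)):\ a(i)\oplus b(\pi(i))=y(i)\text{ for all }i\big\}.$$
Then
$$Z\ne0\ \Longrightarrow\ X\le d.\tag{5}$$
To see this, take a nonzero term of (4). At every $i$ with $\xi_i=\eta_{\pi(i)}=0$, the two predictions add up to $y(i)$. So we can choose $a,b$ with sum $y$ such that $a$ follows the predictions where $\xi=0$ and $b$ follows them where $\eta=0$. The partial sums of $\xi$ and $\eta$ are then schedules for $a$ and $b$.

**Lemma 3.** $\mathbb EZ=2^ke^{o(k)}$.

**Proof.** The rows are independent and have mean zero. Hence
$$\mathbb EZ=[z^dw^d](1+z+w-zw)^k=\binom kd\,[z^d](1+z)^{k-d}(1-z)^d.$$
Put $p=d/k$, and choose $x=\gamma+o(1)$ with $\alpha(x)=2p$. Then
$$p=\frac{x(1-x)}{M(x)},\qquad 1-p=\frac{1+x}{M(x)},\qquad \frac{(1-p)x}{1+x}-\frac{px}{1-x}=p.$$
The last identity says that $x$ is a saddle point of the Cauchy integral for the coefficient.

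The quantity
$$v=\frac{(1-p)x}{(1+x)^2}-\frac{px}{(1-x)^2}$$
tends to a positive limit. For $z=xe^{\mathrm i\theta}$, the function $(1-p)\ln|1+z|+p\ln|1-z|$ is concave in $\cos\theta$, with derivative $v$ at $\cos\theta=1$. The modulus of the integrand therefore has a unique, nondegenerate maximum at $\theta=0$. Laplace's method shows that the coefficient is asymptotic to
$$(2\pi vk)^{-1/2}(1+x)^{k-d}(1-x)^dx^{-d}.$$
By Stirling's formula, $\mathbb EZ=M(x)^kx^{-2d}e^{o(k)}$. Now apply (2). $\square$

For $0<\lambda<1$, write $\mu=\lambda^2$ and $\beta=2\lambda(1-\mu)$. With $z=\lambda e^{\mathrm i\theta}$ and $w=\lambda e^{\mathrm i\theta'}$, put
$$K(\theta,\theta')=|1+z+w-zw|^2=(1+\mu)^2+\beta(\cos\theta+\cos\theta')+4\mu\sin\theta\sin\theta'.\tag{6}$$

To a set $S\subseteq[k]$ of size $j$ we attach angles $\theta_0,\dots,\theta_j$ and the nonnegative measure
$$d\omega_S=\prod_{p=1}^j\big(1-\cos(\theta_{p-1}-\theta_p)\big)\,|1-\lambda e^{\mathrm i\theta_p}|^2\ d\theta_0\cdots d\theta_j.$$
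Position $i$ is given the angle $\theta(i)=\theta_{|S\cap[i]|}$. We write $\operatorname{per}$ for the permanent.

**Lemma 4.** *We have $\mathbb EZ^2=(\mathbb EZ)^2+\sum_{j=1}^kV_j$, where for every $0<\lambda<1$,*
$$V_j\le\lambda^{-4d}\,\frac{j!}{k!}\sum_{|S|=|S'|=j}\iint\operatorname{per}\big(K(\theta(i),\theta'(i'))\big)_{i\notin S,\,i'\notin S'}\ d\omega_S(\theta)\,d\omega_{S'}(\theta').$$

**Proof.** Expand (4) as $Z=\sum_SZ_S$, where $S$ is the set of factors from which the second summand is taken. Then $Z_\emptyset=\mathbb EZ$. Given $\pi$, distinct $Z_S$ are orthogonal, since some row of $\varepsilon$ occurs exactly once in their product. Put $V_j=\sum_{|S|=j}\mathbb EZ_S^2$.

Define $Z_S(e,e')$ in the same way, but with $|\xi|=e$ and $|\eta|=e'$. Then
$$\lambda^{4d}Z_S^2\le\sum_{e,e'}\lambda^{2e+2e'}Z_S(e,e')^2.$$
Expand the squares, using a second pair $(\xi',\eta')$. If $S=\{s_1<\dots<s_j\}$, then (3) and summation by parts give
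$$\mathbb I(|\xi|=|\xi'|)\ \mathbb E\prod_{p=1}^j\varepsilon(s_p,\bar\xi_{s_p})\varepsilon(s_p,\bar\xi'_{s_p})
=\int\prod_{p=1}^j\big(1-\cos(\theta_{p-1}-\theta_p)\big)\prod_{i=1}^ke^{\mathrm i\theta(i)(\xi_i-\xi_i')}\,d\theta_0\cdots d\theta_j.$$
The same identity holds for the second table, with $S'=\pi(S)$.

The sums over $\xi,\xi',\eta,\eta'$ now factor over the positions. A position $i\notin S$ contributes $K(\theta(i),\theta'(\pi(i)))$. A position $i\in S$ contributes $|1-\lambda e^{\mathrm i\theta(i)}|^2|1-\lambda e^{\mathrm i\theta'(\pi(i))}|^2$.

Finally, average over $\pi$. The bijections $S\to S'$ give the factor $j!$, and the bijections between the complements give the permanent. $\square$

### 3.2. Estimation of the second moment

Call a pair $(\lambda,r)\in(0,1)^2$ *admissible* if
$$(1-\mu)(r+1/r)\ge4\lambda,\qquad (1+\mu)(1+\mu-4\lambda r)\ge2\mu(1-r^2).\tag{7}$$
For such a pair define
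$$R=\frac\beta2\Big(r+\frac1r\Big),\qquad G=(1+\mu)^2+2R,\qquad \Lambda^2=\Big(\frac{2r}{\beta}\Big)^2\Big(1+\frac{(1+\mu)(r-\lambda)^2}{1-r^2}\Big).$$
The first condition in (7) says that $R\ge4\mu$.

In the next two lemmas the pair is fixed, and implied constants may depend on it. For $t\in\mathbb R$ and $u>0$, let
$$R_t=R+\frac{t^2}{8\mu},\qquad Q_t(\theta)=R_t-\beta\cos\theta-t\sin\theta,\qquad \varphi_{u,t}=1-uQ_t.$$
Put $\Delta_t=(R_t^2-\beta^2-t^2)^{1/2}$. Since $R\ge4\mu$, we have
$$\Delta_t\ge\Delta_0=\tfrac\beta2(1/r-r)>0.$$
In particular $Q_t>0$. Let $U$ be the set of all $(u,t)$ for which $\varphi_{u,t}\ge0$ on the whole circle.

**Lemma 5.** *Uniformly over $(u,t)\in U$ and $1\le j\le k$,*
$$\sum_{|S|=j}\int u^j\prod_{i\notin S}\varphi_{u,t}(\theta(i))\,d\omega_S=O(\Lambda^j).$$

**Proof.** The set $S$ is determined by the numbers of positions outside $S$ that carry the angles $\theta_1,\dots,\theta_j$. Sum over all nonnegative values of these numbers, using $\sum_{l\ge0}\varphi_{u,t}^l=1/(uQ_t)$. Bound the power of $\varphi_{u,t}(\theta_0)$ by $1$ and integrate out $\theta_0$.

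The result is at most $\langle1,T^{j-1}1\rangle$, where $T$ is the operator with kernel $1-\cos(\theta-\theta')$ on $L^2(\tau)$, and
$$d\tau=\frac{|1-\lambda e^{\mathrm i\theta}|^2}{Q_t(\theta)}\,d\theta.$$
Let $\tau_0=\int d\tau$ and $\tau_1=\int e^{\mathrm i\theta}d\tau$. Since $\tau_0\le4/\Delta_0$, it is enough to prove $\|T\|\le\Lambda$.

The kernel is symmetric and nonnegative, so $\|T\|$ is the supremum of $\langle g,Tg\rangle$ over real unit vectors $g$. Put $\psi=\cos(\theta-\arg\tau_1)$ and $s=\|\psi\|^2\le\tau_0$. Then
$$\langle g,Tg\rangle\le\langle g,1\rangle^2-\langle g,\psi\rangle^2.$$
The largest eigenvalue of the form on the right is
$$\tfrac12\Big(\tau_0-s+\sqrt{(\tau_0+s)^2-4|\tau_1|^2}\Big),$$
which is nondecreasing in $s$. Hence $\|T\|^2\le\tau_0^2-|\tau_1|^2$.

The function $\Delta_t/Q_t$ is the Poisson kernel at the point $\rho=(\beta+\mathrm it)/(R_t+\Delta_t)$. Write $v=2/(R_t+\Delta_t)$ and $Y=1+\mu-\lambda\beta v$. Then
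$$\Delta_t\tau_0=Y>0,\qquad \Delta_t\tau_1=(\rho-\lambda)(1-\lambda\rho),$$
$$|\rho-\lambda|^2=Y-v\Delta_t,\qquad |1-\lambda\rho|^2=Y-\mu v\Delta_t.$$
It follows that
$$\tau_0^2-|\tau_1|^2=\frac{(1+\mu)vY}{\Delta_t}-\mu v^2\le\frac{(1+\mu)v(1+\mu-\lambda\beta v)}{\Delta_0}-\mu v^2.$$
We have $v\le2/(R+\Delta_0)=2r/\beta$. By the second condition in (7), the last expression is increasing on $0\le v\le2r/\beta$. Its value at $v=2r/\beta$ is $\Lambda^2$. $\square$

The next lemma bounds the permanent by products of the kind just estimated.

**Lemma 6.** *There are sets $U_k\subseteq U$ of size $O(k^6)$ with the following property. Let $1\le j\le k$, $\sigma=j/k$ and $q=k-j$. For a list of $q$ angles put*
$$P(\theta)=\sum_{(u,t)\in U_k}u^j\prod_{i=1}^q\varphi_{u,t}(\theta_i).$$
*Then, uniformly in $j$ and in the two lists $\theta,\theta'$,*
$$\frac{j!}{k!}\operatorname{per}\big(K(\theta_i,\theta'_{i'})\big)\le e^{o(k)}\,\sigma^j\Big(\frac G{1+\sigma}\Big)^{k+j}P(\theta)P(\theta').$$

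**Proof.** *Choice of weights.* Let $\chi$ be the sum of $d\theta$ and the unit masses at $\theta_1,\dots,\theta_q$. Maximize
$$\Psi(u,t)=j\ln u+\int\ln\varphi_{u,t}\,d\chi$$
over $U$. This function is upper semicontinuous, and on $U$ we have $\Psi\le j\ln u$ and $u\le1/R_t$. So the maximum is attained.

For fixed $t$,
$$u\,\partial_u\Psi=k+1-\int\frac{d\chi}{\varphi_{u,t}}.$$
This tends to $-\infty$ as $u$ increases to its largest allowed value, because $\int d\theta/\varphi_{u,t}\to\infty$. The maximum is therefore interior.

At the maximum write $\varphi=\varphi_{u,t}$ and $d\nu=d\chi/((k+1)\varphi)$. The two stationarity equations say that $\nu$ is a probability measure and that $\int\sin\theta\,d\nu=t/(4\mu)$. Since $\int\varphi\,d\nu=(q+1)/(k+1)$, we also get
$$\beta\int\cos\theta\,d\nu=R-\frac{t^2}{8\mu}-\frac j{(k+1)u}.\tag{8}$$
Define $u',t',\varphi',\nu'$ in the same way from the list $\theta'$. By (6),
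$$\iint K\,d\nu\,d\nu'=G-\frac{(t-t')^2}{8\mu}-\frac j{(k+1)u}-\frac j{(k+1)u'}.\tag{9}$$

*The permanent.* Divide the circle into $\lceil\sqrt k\rceil$ equal arcs, and let $q_l$ of the angles $\theta_i$ lie in arc $l$. Let $\bar K_{l,i'}$ be the supremum of $K(\cdot,\theta'_{i'})$ on arc $l$. The permanent is at most $\prod_lq_l!$ times the coefficient of $\prod_lx_l^{q_l}$ in
$$\prod_{i'}\sum_lx_l\bar K_{l,i'}.$$

Bound this coefficient by evaluating the polynomial at $x_l=\sum_{\theta_i\in\text{arc }l}1/\varphi(\theta_i)$. Apply the arithmetic–geometric mean inequality within each arc, and then to the product over $i'$ with weights $1/\varphi'(\theta'_{i'})$. Since $\prod_lq_l!/q_l^{q_l}=e^{-q+o(k)}$, we obtain
$$\operatorname{per}(K)\le e^{-q+o(k)}\Big(\frac{(k+1)^2I}{q}\Big)^q\prod_i\varphi(\theta_i)\prod_{i'}\varphi'(\theta'_{i'}),$$
where $I=\iint K\,d\nu\,d\nu'+O(k^{-1/2})$. Here we used that $K$ is nonnegative and Lipschitz. When $q=0$, a $q$th power is read as $1$.

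By (9) and the arithmetic–geometric mean inequality for $q+2j=k+j$ numbers,
$$(I/q)^q\big((k+1)^2uu'\big)^{-j}\le\Big(\frac{G+O(k^{-1/2})}{k+j}\Big)^{k+j}.$$
Also $j!/k!=e^{q+o(k)}j^jk^{-k}$. Combining these estimates gives the stated inequality with $u^j\prod_i\varphi(\theta_i)$ in place of $P(\theta)$, and similarly for $\theta'$.

*Discretization.* By (8), the point $(u,t)$ lies in
$$\Big\{(u,t)\in U:\ \frac{t^2}{8\mu}+\frac1{(k+1)u}\le R+\beta\Big\}.$$
This set is bounded independently of $k$. Let $U_k$ be a $k^{-3}$-net of size $O(k^6)$ inside it.

On this set $1/u=O(k)$. Since $\nu$ has mass one, $\varphi(\theta_i)\ge1/(k+1)$. Moving to the nearest point of the net therefore changes $u$ and each $\varphi(\theta_i)$ by a factor $1+O(k^{-2})$. Hence $u^j\prod_i\varphi(\theta_i)=O(P(\theta))$. $\square$

Lemmas 4–6 give, for every fixed admissible pair and uniformly in $1\le j\le k$,
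$$V_j\le\exp\big(kF_{\lambda,r}(j/k)+o(k)\big),\tag{10}$$
where
$$F_{\lambda,r}(\sigma)=(1+\sigma)\ln\frac G{1+\sigma}+\sigma\ln(\sigma\Lambda^2)-2\alpha\ln\lambda.$$

**Lemma 7.** *For every $\sigma\in[0,1]$, the infimum of $F_{\lambda,r}(\sigma)$ over admissible pairs is at most $\ln4$.*

**Proof.** If $G\Lambda^2>1$, then at $\sigma_*=1/(G\Lambda^2-1)$ we have
$$F_{\lambda,r}(\sigma_*)=\ln(G-\Lambda^{-2})-2\alpha\ln\lambda.\tag{11}$$
We treat three ranges of $\sigma$.

*The range $0\le\sigma\le0.028$.* Take $\lambda=\gamma$ and $0.7\le r<1$. These pairs satisfy (7). We have $G=M(\gamma)^2+\beta(1-r)^2/r$. So the inequality $G-\Lambda^{-2}\le M(\gamma)^2$ is equivalent to
$$4r(1-r)\big[1-r^2+(1+\mu)(r-\lambda)^2\big]\le\beta(1+r).$$
On $[0.7,1]$ the left side decreases and the right side increases. At $r=0.7$ the left side is below $0.65$ and the right side is above $0.67$.

By (2) and (11), $F_{\lambda,r}(\sigma_*)\le\ln4$. The value $\sigma_*$ is continuous in $r$, exceeds $0.028$ at $r=0.7$, and tends to $0$ as $r\to1$. This covers $0<\sigma\le0.028$. Finally, $F_{\gamma,r}(0)\to\ln4$ as $r\to1$.

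*The range $0.175\le\sigma\le1$.* Take $\lambda=\sqrt\gamma$, so that $\mu=\gamma$, and take $0<r\le0.52$. The conditions (7) hold at $r=0.52$, and hence for smaller $r$. Direct expansion gives
$$G-\Big(\frac\beta{2r}\Big)^2-2M(\mu)=(1-\mu)\Big(1-\frac\lambda r\Big)^2(2\lambda r-1+\mu).$$
Using $1/(1+x)\ge1-x$ in the formula for $\Lambda^{-2}$, we deduce
$$G-\Lambda^{-2}-2M(\mu)\le(1-\mu)\Big(1-\frac\lambda r\Big)^2\Big[2\lambda r-1+\mu+\frac{\mu(1-\mu^2)}{1-r^2}\Big].$$
The bracket increases with $r$ and is below $-0.04$ at $r=0.52$.

Since $2M(\mu)=4\lambda^{2\alpha}$ by (2), we again have $F_{\lambda,r}(\sigma_*)\le\ln4$. At $r=0.52$ we have $\sigma_*=0.174\ldots$, and $G\Lambda^2\to0$ as $r\to0$. So $\sigma_*$ takes every value in this range.

*The range $0.028\le\sigma\le0.175$.* Each $F_{\lambda,r}$ is convex, because its second derivative is $1/\sigma-1/(1+\sigma)$. It is therefore enough to check the endpoints of the six intervals below. All six pairs satisfy (7). The last two columns give $10^4(F_{\lambda,r}-\ln4)$ to one decimal place, with $\alpha$ replaced by its upper bound $0.23968$.

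| Interval | $\lambda$ | $r$ | $G$ | $\Lambda^2$ | Left end | Right end |
|---|---|---|---|---|---|---|
| $[0.028,0.060]$ | 0.28 | 0.71 | 2.25627 | 10.61430 | −19.5 | −23.9 |
| $[0.060,0.090]$ | 0.34 | 0.65 | 2.56069 | 5.54020 | −3.1 | −8.2 |
| $[0.090,0.115]$ | 0.38 | 0.61 | 2.77230 | 3.85945 | −1.3 | −3.2 |
| $[0.115,0.135]$ | 0.40 | 0.58 | 2.89398 | 3.14850 | −4.3 | −2.0 |
| $[0.135,0.155]$ | 0.42 | 0.55 | 3.02228 | 2.60016 | −1.9 | −3.0 |
| $[0.155,0.175]$ | 0.44 | 0.53 | 3.13971 | 2.26123 | −2.2 | −1.2 |

All twelve values are negative. $\square$

### 3.3. Proof of Theorem 1

We first represent almost all functions.

**Lemma 8.** *There are counter classes $\mathcal A_0,\mathcal B_0\subseteq2^{[k]}$, with a common budget $(\alpha/2+o(1))k$, such that $|\mathcal A_0\oplus\mathcal B_0|=(1-o(1))2^k$.*

**Proof.** Fix $\epsilon>0$. By Lemma 7 and compactness, there are finitely many admissible pairs such that the minimum of their functions $F_{\lambda,r}$ is below $\ln4+\epsilon$ throughout $[0,1]$. Since $\epsilon$ is arbitrary, (10) and Lemma 3 give $\mathbb EZ^2\le4^ke^{o(k)}$. By (5) and the Cauchy–Schwarz inequality,
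$$\mathbb P(X\le d)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-o(k)}.\tag{12}$$
Fix $\pi$ for which this lower bound holds conditionally. The law of $X$ does not depend on $y$, because changing the signs of some rows preserves the law of a table.

Expose the rows of the first table in order, and then those of the second. We claim that the martingale of conditional expectations of $X$ has increments at most $1$ in absolute value.

Compare two values of row $i$ of one table, with the earlier rows fixed. For every input, the two counters after step $i$ differ by at most $1$. Couple the later rows so that the entry at level $j+1$ in the second case equals the entry at level $j$ in the first. This is possible by translation invariance. The update of a counter is nondecreasing in its current value. So, for every input, the second counter stays at most one above the first. Thus $X$ increases by at most $1$ under this coupling. Exchanging the two cases proves the claim.

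The Azuma–Hoeffding inequality [8] now gives
$$\mathbb P(|X-\mathbb EX|\ge s)\le2e^{-s^2/(4k)}.$$
Together with (12), this yields $\mathbb EX\le d+o(k)$. Hence there is $d_0=d+o(k)$ with $\mathbb P(X\le d_0)\to1$.

Averaging over $y$, we find two tables for which $X\le d_0$ for all but $o(2^k)$ functions $y$. They define the required classes. The second class reads position $i$ at time $\pi(i)$. $\square$

Fix a small $\epsilon>0$. By Lemma 8, choose $k$ and counter classes $\mathcal A_0,\mathcal B_0$, with tables $f,f'$ and budget $d_0\le(\alpha/2+\epsilon)k<k$, such that
$$|\mathcal A_0\oplus\mathcal B_0|\ge(1-\epsilon)2^k.$$
Divide $[n]$, where $n=kW$, into $W$ blocks of length $k$. Put
$$E=\lfloor2\epsilon W\rfloor,\qquad L=\lceil k/\epsilon^2\rceil,\qquad D=Wd_0+(E+L)k.$$

Let $\mathcal A^*$ consist of the functions whose blocks lie in $\mathcal A_0$, with at most $E$ exceptions. Choose independent uniform $v_{t,q}\in2^{[k]}$ for $t\le W$ and $q\le L$, and let
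$$\mathcal B^*=\bigcup_{q=1}^L\ \prod_{t=1}^W(\mathcal B_0\oplus v_{t,q}).$$

*Every function is a sum.* Fix $y=(y_1,\dots,y_W)$. Call $(t,q)$ *bad* if $y_t\oplus v_{t,q}\notin\mathcal A_0\oplus\mathcal B_0$. These events are independent, and each has probability at most $\epsilon$.

If some $q$ has at most $E$ bad blocks, then $y\in\mathcal A^*\oplus\mathcal B^*$, since the first summand may be arbitrary on those blocks. By Hoeffding's inequality [8], the probability that no such $q$ exists is at most
$$e^{-2\epsilon^2WL}\le e^{-2n}<2^{-n}.$$
We may therefore fix the $v_{t,q}$ so that $\mathcal A^*\oplus\mathcal B^*=2^{[n]}$.

*Both classes lie in counter classes with budget $D$.* Read the blocks consecutively. Within a block use the order of $\mathcal A_0$ for the first class and the order of $\mathcal B_0$ for the second. In block $t$, consider the levels
$$(t-1)d_0+qk+j,\qquad q\ge0,\quad 0\le j\le d_0.$$
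They are distinct because $d_0<k$. At such a level, let the first table predict $f(i,j)$. For $1\le q\le L$, let the second table predict $f'(i,j)\oplus v_{t,q}(i)$. All other entries are arbitrary.

A member of the $q$th product in $\mathcal B^*$ has a schedule that starts at $qk$ and rises by $d_0$ in each block. A member of $\mathcal A^*$ has a schedule that starts at $0$, rises by $d_0$ in each ordinary block, and rises by $d_0+k$ in each exceptional block, where it increases at every step. All these schedules end at a level at most $D$, so Lemma 2(a) applies.

*The union $\mathcal H=\mathcal A^*\cup\mathcal B^*$ has dimension at most $D$.* A set of more than $D$ points meets at least $E+L+1$ blocks in more than $d_0$ points. On $E+1$ of these blocks, choose a pattern missed by $\mathcal A_0$. For each $q\le L$, take a further such block $t$ and choose a pattern missed by $\mathcal B_0\oplus v_{t,q}$. No member of $\mathcal H$ has all these patterns, so the set is not shattered.

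Given a large target dimension $d$, take $W$ maximal subject to $D\le d$, and raise both budgets to $d$. Then (a) and (b) hold with
$$\frac nd\ge\frac1{\alpha/2+3\epsilon}-o(1).$$
Letting $\epsilon$ tend to $0$ slowly gives $n\ge(\kappa-o(1))d$. Theorem 2, whose proof is independent of this one, gives $n\le\kappa d$. $\square$

### 3.4. Proof of Theorem 2

The next lemma makes no assumption on the dimension of $\mathcal A$.

**Lemma 9.** *Let $\mathcal A\subseteq2^{[n]}$ be nonempty, and let $\mathcal B$ be a counter class with budget $d$. For $0<w<1$,*
$$|\mathcal A\oplus\mathcal B|\le w^{-d}\sum_{T\subseteq[n]}(1-w)^{|T|}(2w)^{n-|T|}\,|\mathcal A|_T|.$$

**Proof.** Number the positions in the reading order of $\mathcal B$. For $T\subseteq\{i+1,\dots,n\}$, $y\in2^{[i]}$ and $g\in\mathcal A|_T$, define
$$\ell_i(y,g)=\min\{m_i(y\oplus a|_{[i]}):a\in\mathcal A,\ a|_T=g\},\qquad \Phi_i(T)=\sum_{y,g}w^{\ell_i(y,g)}.$$
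Then $\Phi_0(T)=|\mathcal A|_T|$ and $\Phi_n(\emptyset)\ge w^d|\mathcal A\oplus\mathcal B|$. It suffices to prove
$$\Phi_i(T)\le2w\,\Phi_{i-1}(T)+(1-w)\,\Phi_{i-1}(T\cup\{i\}),\tag{13}$$
since iterating (13) gives the lemma.

Fix $y\in2^{[i-1]}$ and $g$, and put $\ell=\ell_{i-1}(y,g)$. We compare their contributions to the two sides of (13).

Suppose that both values of $a(i)$ occur among the minimizers. Then the contribution to the right side is $2w^\ell$, and the contribution to the left side is at most $2w^\ell$.

Otherwise all minimizers have the same value $a(i)$. They also have the same counter, and hence the same prediction. So for one of the two extensions of $y$, all of them make a mistake. The left side then receives at most $(1+w)w^\ell$, and the right side receives at least this amount. $\square$

By Lemma 2(b), we may apply Lemma 9 on the set $S$. Together with Lemma 1, it gives
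$$|(\mathcal A\oplus\mathcal B)|_S|\le z^{-d'}w^{-d}\big(2w+(1-w)(1+z)\big)^{|S|},$$
which is the first assertion of Theorem 2.

If $S$ is shattered, take $z=w=\gamma$ and use (2). This gives $1\le\gamma^{\alpha|S|-d-d'}$, so $|S|\le(d+d')/\alpha$. $\square$

### 3.5. Proof of Proposition 1

Let $\mathcal H$ be a counter class with budget $d\le n$. Suppose that its difference class shatters a set $S$ of size $k$. Let
$$\mathcal A=\{a\in2^{[n]}:a(x)=a(x-1)\text{ for all }x\in S\},\qquad a(0)=0.$$
Every function has the same differences on $S$ as some member of $\mathcal H$. Hence $\mathcal A\oplus\mathcal H=2^{[n]}$.

The edges $\{x-1,x\}$, for $x\in S$, split $\{0,\dots,n\}$ into intervals. Exactly $n-k$ of them avoid $0$. The sum in Lemma 9, with $w=\gamma$, factors over these intervals.

An interval with $t$ edges that avoids $0$ contributes
$$2(1+\gamma)^{t+1}-(2\gamma)^{t+1}\le2M(\gamma)^t.$$
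This is an equality for $t=0,1$. For $t\ge2$ it follows from $(1+\gamma)^3\le M(\gamma)^2$. The interval containing $0$, if it has $t$ edges, contributes $(1+\gamma)^t\le M(\gamma)^t$. Therefore
$$2^n\le\gamma^{-d}2^{n-k}M(\gamma)^k.$$
By (2), $k\le d/\alpha=\frac\kappa2VC(\mathcal H)$.

For the lower bound, take $\mathcal A,\mathcal B\subseteq2^{[n]}$ from Theorem 1(a), with budget $e=\lfloor d/2\rfloor$. Place $a\in\mathcal A$ on the odd positions of $[2n]$ and $b\in\mathcal B$ on the even positions. Read the odd positions first, using the order and table of $\mathcal A$. Then read the even positions, using the order of $\mathcal B$ and its table with the levels shifted up by $e$.

By Lemma 2, the resulting counter class with budget $d$ contains all these interleaved functions and has dimension $d$. For such a function, $\delta_h(2i)=1\oplus a(i)\oplus b(i)$. So the difference class shatters all $n=(\frac\kappa2-o(1))d$ even positions. $\square$

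**Remark 1.** The upper width constraint of [10] does not allow a constant below $\kappa/2$ in (1). In the last example, insert the fixed values $0,1$ after each pair of positions. The VC-dimension is unchanged, the shattered differences remain shattered, and every constant run has length at most $3$. In the notation of [10], the resulting class satisfies $\mathcal H_N=\mathcal H$ for every $N\ge1$.
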